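# Fully Dynamic Gaussian Similarity Graphs in Subpolynomial Time, up to a Constant Factor in the Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian similarity graph of $n$ points in $\mathbb R^d$ joins every pair by an edge of weight $\exp(-\|x-y\|^2/2\sigma^2)$, and its degrees are the kernel densities of the points. Laenen, Macgregor and Sun maintain these densities, and a sparse approximation of the graph, in amortised time $n^{1/4+o(1)}$ per insertion. We show that the polynomial factor disappears if each distance may be underestimated by a factor of at most $2$. With this slack, we maintain all densities and a cluster-preserving sparsifier under insertions *and deletions*, in *worst-case* time $d\cdot n^{o(1)}$. Up to a small additive term, the Laplacian of our graph also lies spectrally between those at bandwidths $\sigma$ and $4\sigma$. Constant slack is necessary: with slack $c<\sqrt2$, any algorithm that stores approximate densities, or a graph with approximately correct degrees, makes $\Omega(n^{1-c^2/2})$ changes per update.

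## 1 Introduction

For a set $X\subset\mathbb R^d$ of at most $n$ points and a bandwidth $c>0$, let
$$k_c(x,y)\triangleq\exp\left(-\frac{\|x-y\|^2}{2c^2}\right),\qquad \mu_c(q)\triangleq\sum_{y\in X}k_c(q,y).$$
We rescale the data so that the bandwidth of interest is $1$. Kernel density estimation (KDE) asks for $\mu_1(q)$. The complete graph with weights $k_1$ is the standard input to spectral clustering.

Laenen, Macgregor and Sun (2025) maintain estimates of $\mu_1$ at a set of query points, and a sparsifier of this graph, in amortised time $n^{1/4+o(1)}$ per inserted point. Their algorithms do not support deletion of data points. The exponent comes from static KDE, where every known high-dimensional method has a polynomial overhead.

Can a Gaussian similarity graph be maintained in $n^{o(1)}$ time per update in any dimension? If the degrees must be right up to a constant factor, the answer is no: we show that $\Omega(\sqrt n)$ changes per update are then required. Our main finding is that the answer is yes once *distances* need only be right up to a constant factor.

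- **Densities (Theorem 3.1).** Under insertions and deletions, in worst-case time $d\cdot n^{o(1)}$, we maintain for every $x\in X$ an estimate between $(1-\varepsilon)\mu_1(x)$ and $\mu_1(x)+O(\varepsilon)\mu_2(x)$. Arbitrary queries take the same time.
- **Graphs (Theorem 4.1).** In the same time we maintain a graph $G$ with $n^{1+o(1)}$ edges. It is a cluster-preserving sparsifier of a Gaussian graph in which each distance has been shortened by a factor of at most $2$. Writing $L_c$ for the Laplacian at bandwidth $c$, it also satisfies
$$(1-\varepsilon)L_1-\varepsilon I\preceq L_G\preceq(1+\varepsilon)L_1+\varepsilon L_4+\varepsilon I.$$
- **Lower bound (Theorem 5.1).** With slack $c<\sqrt2$, both tasks require $\Omega(n^{1-c^2/2})$ amortised time, unconditionally.

The threshold for subpolynomial update time therefore lies between $\sqrt2$ and $2$. The usual way to exploit slack $c$ is approximate near neighbour search, which costs $n^{\Theta(1/c^2)}$ per point. We know of no earlier almost-linear-time algorithm with these guarantees for any constant slack, even for static data.

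The Gaussian kernel avoids this cost because of an exact balance. Under a suitable random partition, a point at distance $r$ from $y$ typically falls in one of about $e^{r^2/2}$ cells determined by $y$. Near neighbour search would store $y$ in all of them. At that distance, however, $y$ has weight only $e^{-r^2/2}$, so it suffices to store $y$ in *one* of them, chosen at random.

Our guarantees are bicriteria. Since $\mu_2$ can be polynomially larger than $\mu_1$, they do not imply a $(1\pm\varepsilon)$-approximation of $\mu_1$. The bounds are asymptotic, and we report no experiments.

**Related Work.** Hashing-based KDE was introduced by Charikar and Siminelakis (2017). Charikar et al. (2020) obtained the Gaussian exponents $1/4$ and, with data-dependent hashing, $0.173$. Asymmetric hashing gives further polynomial trade-offs (Manuscript, 2025). Macgregor and Sun (2023) and Bakshi et al. (2023) use KDE to sparsify kernel graphs. Subpolynomial overheads are known for slowly decaying kernels (Backurs et al., 2018; Alman et al., 2020; Deng et al., 2022), but these results do not cover the Gaussian kernel on arbitrary data.

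Our hash functions combine known tools: randomised probing (Panigrahy, 2006), products of spherical filters (Becker et al., 2016), and asymmetric filters, applied after a Fourier embedding (Andoni et al., 2017; Christiani, 2017). Aumüller et al. (2024) use linear-space filters for range counting. Our level hierarchy resembles the peeling structure of Bhattacharya et al. (2015), and our sampling analysis follows Spielman and Srivastava (2011).

## 2 Preliminaries

Throughout, $\ell\triangleq\ln n$ and $R\triangleq\lceil80\ell\rceil$. A pair of points is *near* if its squared distance is at most $R$, and *far* otherwise. Far pairs have $k_1\le n^{-40}$. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\ell^2)}$, so we take union bounds over $n^{O(1)}$ events without comment.

### 2.1 Embedding into the Sphere

Let $B=\lceil\sqrt\ell\rceil$, $s=\ell^{3/8}$, $\rho^2=Bs^2$ and $N=\lceil\rho^4\ell^2\rceil$. Following Rahimi and Recht (2007), draw $\omega_1,\dots,\omega_N\sim\mathcal N(0,I/\rho^2)$ and define the unit vector
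$$\psi(x)\triangleq N^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le N}.$$

**Lemma 2.1.** *Fix at most $n+1$ points. W.h.p., for every pair $x,y$ of them at distance $r$, the quantity $\tilde r=\rho\|\psi(x)-\psi(y)\|$ satisfies*
$$\min\{r^2,R\}-O(\ell^{3/4})\le\tilde r^2\le r^2+1.$$

All our data structures share one map $\psi$. We always condition on a $\psi$ for which the lemma holds on the current data and query.

### 2.2 Approximate Similarity Graphs

We identify a graph with its symmetric weight function $w$. Let $L_{xy}=(e_x-e_y)(e_x-e_y)^\top$ and $L_w=\sum_{\{x,y\}}w(x,y)L_{xy}$. Since $k_c(x,x)=1$, every vertex carries a unit loop, so
$$\deg_w(x)=1+\sum_{y\ne x}w(x,y).$$
Let $D_w$ be the diagonal degree matrix and $\mathcal L_w=D_w^{-1/2}L_wD_w^{-1/2}$. Recall that $L_w\preceq2(D_w-I)$. Eigenvalues are listed in increasing order. The weight leaving a set $S$ is $w(\partial S)$. The conductance $\Phi_w(S)$ is this weight divided by the smaller of the total degrees of $S$ and its complement.

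**Definition 2.2** (Sun and Zanetti, 2019). Let $S_1,\dots,S_k$ be a partition minimising $\max_i\Phi_w(S_i)$. A graph $G$ is a *cluster-preserving sparsifier* of $w$ if $\Phi_G(S_i)=O(k\,\Phi_w(S_i))$ for all $i$, and $\lambda_{k+1}(\mathcal L_G)=\Omega(\lambda_{k+1}(\mathcal L_w))$.

**Definition 2.3.** A graph $w$ is a *$c$-perturbation* if $k_1(x,y)\le w(x,y)\le k_c(x,y)$ for all pairs.

Equivalently, $w$ is the Gaussian graph obtained by dividing each distance by its own factor in $[1,c]$. The new distances need not form a metric.

### 2.3 Convention & Assumption

The multiset $X$ never has more than $n$ points, and $n$ exceeds an absolute constant. Updates and queries are independent of the algorithm's randomness. We work in the real RAM model with uniform and Gaussian samples. For symmetric matrices, $P=Q\pm A$ means $-A\preceq P-Q\preceq A$.

Given $\varepsilon\in[1/n,1/2]$ and a large absolute constant $C_0$, set
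$$\Gamma\triangleq\exp\Big(C_0\big(\ell^{3/4}+\sqrt{\ell\ln(1/\varepsilon)}\big)\Big).$$
Thus $\Gamma=n^{o(1)}$ whenever $\varepsilon=n^{-o(1)}$. The remaining parameters are
$$\delta=\frac\varepsilon{100},\quad \beta=\frac\delta{R+1},\quad \Lambda=\left\lfloor\frac{\ln 2n}{\ln\Gamma}\right\rfloor+1,\quad \gamma=\frac{\delta\beta}{48\Lambda\Gamma},\quad T_0=\left\lceil\frac{\ell^2}\beta\right\rceil,\quad T=\lceil\gamma^{-4}\rceil.$$
They satisfy $T=\Gamma^{O(1)}$, $\Gamma\ge\ell^2$, and
$$T\ge\frac{\ell^2\Gamma^2}{\gamma^2},\qquad \frac{1024\,\Gamma^2}{\gamma\beta T}\le\eta\triangleq\frac{\delta^2}{\ell^2}.\tag{2.1}$$

## 3 Dynamic Kernel Density Estimation

**Theorem 3.1 (Main Result 1).** *There is a data structure whose estimate $\hat\mu_q$, for any given point $q$ at any given time, satisfies w.h.p.*
$$(1-\varepsilon)\mu_1(q)\le\hat\mu_q\le\mu_1(q)+\varepsilon\big(\mu_2(q)+1\big).$$
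*Its performance is as follows.*

- *Initialisation and queries: creating the empty structure, or computing $\hat\mu_q$ for any $q\in\mathbb R^d$, takes time $d\,\Gamma^{O(1)}$.*
- *Data point updates: each insertion or deletion takes time $d\,\Gamma^{O(1)}$ w.h.p. After it, $\hat\mu_x$ is stored explicitly for every $x\in X$.*
- *Query point updates: if no data point is deleted, estimates can also be stored for a changing set of at most $n$ query points, in amortised time $d\,\Gamma^{O(1)}$ per operation.*

The difficulty lies in the lower bound on $\hat\mu_q$. An error of $\varepsilon\mu_2(q)$ in both directions would allow one to ignore all but very close points. Theorem 3.1 loses almost none of the true density, even when it comes from points of polynomially small weight.

### 3.1 Analysis for the Initialisation

A *table* draws independent standard Gaussian vectors $g_{b,i}\in\mathbb R^{2N}$, called *filters*, for $b\le B$ and $i\le F\triangleq\lceil6s\ell^2e^{s^2/2}\rceil$. Its *cells* are the tuples in $[F]^B$, and only cells in use are stored. Each point $y$ receives two cells.

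1. The *home* $h(y)$ has as its $b$-th entry the first $i$ with $\langle g_{b,i},\psi(y)\rangle\ge s$.
2. The *visit* $v(y)$ is drawn, independently for each point, from the product distribution
$$p_y(i_1,\dots,i_B)\propto\prod_{b\le B}\varphi_{y,b}(i_b),\qquad \varphi_{y,b}(i)\triangleq\min\left\{1,\ e^{s(\langle g_{b,i},\psi(y)\rangle-s)}\right\}.$$

If some entry of $h(y)$ is undefined, then $y$ gets a private home, makes no visit, and has $p_y=0$. Given $\psi(y)$, computing $h(y)$ and sampling from or evaluating $p_y$ take time $\Gamma^{O(1)}$.

The next lemma is the source of the factor $2$. The *typical* value of $p_y(h(x))$ is governed by $k_1$, and its *mean* by $k_2$.

**Lemma 3.2.** *For any points $x,y$, possibly equal:*

1. *if the pair is near, then $p_y(h(x))\ge k_1(x,y)/\Gamma$ with probability at least $1-\delta$;*
2. *$\mathbb P[h(x)\in\{h(y),v(y)\}]$ is at most $\Gamma k_2(x,y)$ if the pair is near, and at most $n^{-9}$ if it is far.*

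For a table on a set $V$, the *bucket* of a cell consists of the points of $V$ whose home or visit is that cell. We store it as an array. Let $\mathcal B(q)$ be the bucket of $h(q)$, and let $m(q)=|\mathcal B(q)|$.

Each point or query $q$ draws independent uniform $U_q,W_q\in(0,1)$. Let $\tilde m(q)$ be the least number $2^{j+U_q}\ge m(q)$ with $j\in\mathbb Z$, or $0$ if the bucket is empty. The *pointer* $\pi(q)$ is the array entry at position $\lceil W_q\tilde m(q)\rceil$, or $\bot$ if there is none. We call $(\tilde m(q),\pi(q))$ the *sample* of $q$.

We have $m(q)\le\tilde m(q)\le2m(q)$. Conditioned on everything except the $W$'s, the pointers are independent and
$$\mathbb P[\pi(q)=y]=1/\tilde m(q)\qquad\text{for all }y\in\mathcal B(q).\tag{3.1}$$
In particular, the law of the samples depends only on the current set $V$.

Call $y$ a *witness* for $q$ if $v(y)=h(q)$ and $p_y(h(q))\ge k_1(q,y)/\Gamma$. Define
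$$\mathrm{val}(q)\triangleq\begin{cases}\tilde m(q)\,k_1(q,y)/p_y(h(q))&\text{if }y=\pi(q)\text{ is a witness for }q,\\0&\text{otherwise.}\end{cases}$$
Then $\mathrm{val}(q)\le\Gamma\tilde m(q)$.

The KDE structure keeps $T$ *pilot* tables and $T$ *main* tables on $X$, all independent. Let $\tau$ be the $\lceil2\delta T\rceil$-th largest value of $\tilde m(q)$ in the pilot tables. Summing over the main tables, we set
$$\hat\mu_q\triangleq\frac1T\sum_{j=1}^T\mathrm{val}_j(q)\,\mathbf 1[\tilde m_j(q)\le2\tau+2]+\gamma(\tau+1)+\delta.\tag{3.2}$$
If buckets are small, the average is accurate. If they are large, then $\mu_2(q)$ is large, and we can afford the term $\gamma(\tau+1)$ that covers the sampling error.

### 3.2 Analysis for Updates

An inserted point is appended to its at most two arrays. A deleted point is replaced, in each of its arrays, by the last entry. A bucket of size $m$ is home to at most $m$ points, and an update affects each with probability $O(1/m)$. This gives the following lemma.

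**Lemma 3.3.** *Suppose the updates to $V$ are independent of the table. W.h.p., a given update changes the samples of at most $\ell^2$ points of $V$ and takes time $d\,\Gamma^{O(1)}$. Moreover, w.h.p. each point is the pointer of at most $\ell^2$ points of $V$.*

Appendix B proves both lemmas and Theorem 3.1.

## 4 Dynamic Similarity Graph Construction

**Theorem 4.1 (Main Result 2).** *One can explicitly maintain a weighted graph $G$ on $X$ with $|X|\cdot\Gamma^{O(1)}$ edges, such that each insertion or deletion takes time $d\,\Gamma^{O(1)}$ w.h.p. At any given time, w.h.p., part of the algorithm's randomness determines a $2$-perturbation $w$, and conditioned on that part:*

1. *w.h.p., $L_G=L_w\pm\varepsilon D_w$;*
2. *w.h.p., $(1-\varepsilon)L_1-\varepsilon I\preceq L_G\preceq(1+\varepsilon)L_1+\varepsilon L_4+\varepsilon I$;*
3. *for all $x\neq y$, $\ \mathbb E[w_G(x,y)]\le\min\{(1+\varepsilon)w(x,y),\ k_1(x,y)+\varepsilon k_2(x,y)\}$.*

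The first consequence is the clustering guarantee of Laenen et al. (2025), for perturbed distances.

**Corollary 4.2.** *Under the conditioning of Theorem 4.1, if $\lambda_{k+1}(\mathcal L_w)\ge2\varepsilon$, then $G$ is a cluster-preserving sparsifier of $w$ with probability at least $9/10$.*

The second consequence makes no reference to the perturbation.

**Corollary 4.3.** *Fix a partition $S_1,\dots,S_k$ of $X$. Suppose $\lambda\triangleq\lambda_{k+1}(L_1)\ge4\varepsilon$, and let*
$$\xi\triangleq\sum_{i=1}^k\frac{k_1(\partial S_i)+\varepsilon\,k_2(\partial S_i)}{\lambda\,|S_i|}.$$
*Run an $\alpha$-approximate $k$-means algorithm on the embedding given by the bottom $k$ eigenvectors of $L_G$. If $2560\alpha\xi<1$, then with probability at least $9/10$ the misclassified fractions of the $S_i$ sum to at most $2560\alpha\xi$.*

Apart from the term $\varepsilon k_2(\partial S_i)$, this is the standard bound for unnormalised spectral clustering on the complete Gaussian graph.

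### 4.1 Analysis for the Initialisation

It is natural to join $x$ to $\pi(x)$ with weight $\mathrm{val}(x)/T$. This creates two difficulties.

First, when buckets are large the sampling error can exceed the true degree of $x$. The scalar correction in (3.2) must be replaced by *padding edges*, which absorb this error in every direction without overloading any cut.

Second, $x$ may be a hub whose bucket is full of points with small buckets of their own. Such points cannot accept heavy edges from $x$. We therefore arrange the points in levels, so that an edge from $x$ never descends more than one level.

**Levels.** We define sets $X=V_0\supseteq V_1\supseteq\cdots$. On each $V_i$ we keep $T_0$ *pilot* tables, $T$ *padding* tables and $T$ *main* tables, all with independent randomness. In a table on $V_i$, the sample of $x$ has *type* $a\in\{0,\dots,R\}$ if
$$\tilde m(x)\ge\Gamma^{i+1},\qquad\pi(x)\ne\bot,\qquad\lceil\|x-\pi(x)\|^2\rceil=a.$$
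A point $x\in V_i$ is promoted to $V_{i+1}$ if, for some $a$, at least $\beta T_0$ of its pilot samples on $V_i$ have type $a$. Since $\tilde m\le2n$, the set $V_\Lambda$ is empty.

The *level* of $x$ is the largest $i$ with $x\in V_i$, and we write $\tau_x=\Gamma^i$. If $i\ge1$, let $a(x)$ be the least type that justifies the last promotion of $x$. Let $\theta(x,y)$ be $1$, $1/2$ or $0$ according to whether the level of $y$ is greater than, equal to or less than that of $x$.

**Edges.** A point $x$ of level $i$ contributes the following edges. Parallel edges are summed and loops are discarded.

1. For each main table on $V_i$ with $\pi(x)\ne\bot$ and $\tilde m(x)\le16\Gamma\tau_x$, it adds $\{x,\pi(x)\}$ with weight $\theta(x,\pi(x))\,\mathrm{val}(x)/T$.
2. If $i\ge1$, then for each padding table on $V_{i-1}$ in which its sample has type $a(x)$, it adds $\{x,\pi(x)\}$ with weight $\gamma\tau_x/T$.

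A promotion certifies that many points lie near $x$, whereas the lack of one certifies that its buckets are usually small.

**Lemma 4.4.** *W.h.p. over the pilot tables, every point $x$, of level $i$ say, satisfies the following.*

1. *In a fresh table on $V_i$, $\ \mathbb P[\tilde m(x)\ge\Gamma\tau_x]\le6\delta$.*
2. *If $i\ge1$, its sample in a fresh table on $V_{i-1}$ has type $a(x)$ with probability at least $\beta/2$. Moreover, $N_x\triangleq\{z\in X:\|x-z\|^2\le a(x)\}$ satisfies*
$$|N_x|\ge\frac{\beta\,\tau_x\,e^{a(x)/8}}{3\Gamma}.$$

We condition on such pilot tables. Let $b(x,y)$ be the padding weight that $x$ places on $y$, averaged over the $W$'s only. Thus $b(x,y)=0$ if $x$ has level $0$, and otherwise
$$b(x,y)=\frac1T\sum_{j=1}^T\frac{\gamma\tau_x}{\tilde m_j(x)}\,\mathbf 1\Big[y\in\mathcal B_j(x),\ \tilde m_j(x)\ge\tau_x,\ \lceil\|x-y\|^2\rceil=a(x)\Big]\le\gamma.\tag{4.1}$$
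We allow $y=x$, and set $L_b=\sum_{x,y}b(x,y)L_{xy}$. The padding is strong at every vertex, yet small relative to $L_4$.

**Lemma 4.5.** *It always holds that $L_b\preceq\delta L_4$. W.h.p., every $x\in X$ satisfies*
$$e_xe_x^\top\preceq\frac8{\gamma\beta\tau_x}(L_b+\delta I).\tag{4.2}$$

By (4.2), every random edge is small relative to $A\triangleq L_1+L_b+\delta I$. Revealing the filters, the visits and the pointers in turn then gives the following.

**Lemma 4.6.** *W.h.p., $L_G=L_1+L_b\pm12\delta A$.*

### 4.2 Analysis for Dynamic Updates

To process an update, we take $i=0,1,\dots$ in order. We apply all changes of $V_i$ to its tables, re-evaluate the promotion of each point whose pilot samples changed, and pass the resulting changes to $V_{i+1}$. Finally, we recompute the edges of every point whose samples or level changed, or one of whose pointers changed level.

One update can cause a cascade. Its branching factor depends on $T_0=O(\ell^3/\varepsilon)$ rather than on $T$, and its depth is less than $\Lambda$.

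**Lemma 4.7.** *W.h.p., a given insertion or deletion takes time $d\,\Gamma^{O(1)}$.*

Appendix C proves all statements of this section.

## 5 Lower Bounds

**Theorem 5.1.** *Fix $1\le c<\sqrt2$ and let $1\le\alpha=n^{o(1)}$. Suppose an algorithm stores numbers $\hat\mu_x$ such that, at each time, with probability at least $2/3$,*
$$\mu_1(x)/\alpha\le\hat\mu_x\le\alpha\,\mu_c(x)\qquad\text{for all }x\in X.$$
*On some update sequence in dimension $O(\log^3n)$, it changes $\Omega(n^{1-c^2/2}/\alpha^2)$ numbers per update, amortised and in expectation. The same bound holds for the number of edge changes in a stored graph whose degrees satisfy these inequalities. Without deletions, it holds for the most expensive insertion.*

*Proof.* By Hoeffding's inequality for random sign vectors, there are $\lfloor n/2\rfloor$ unit vectors $u_i$ in dimension $O(\ell^3)$ with $|\langle u_i,u_j\rangle|\le1/\ell$ for $i\neq j$. Insert the points $x_i=c\sqrt\ell\,u_i$. Then $\|x_i-x_j\|^2\ge2c^2(\ell-1)$, so $k_c(x_i,x_j)\le e/n$ and $\mu_c(x_i)<3$. Every correct estimate is below $3\alpha$.

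Now insert $t=\lceil3\alpha^2n^{c^2/2}\rceil\le n/2$ copies of the origin. Since $k_1(x_i,0)=n^{-c^2/2}$, we get $\mu_1(x_i)>3\alpha^2$, and every correct estimate exceeds $3\alpha$.

With probability at least $1/3$ the algorithm is correct at both times, and then these $t$ insertions change $\lfloor n/2\rfloor$ estimates. Deleting the copies and repeating gives the amortised bound. For graphs, one edge change affects only two degrees. ∎

The diagonal entries of a Laplacian determine the degrees. Hence the theorem applies to statements 1 and 2 of Theorem 4.1, with $c$ in place of $2$ and $4$ respectively.

The next reduction concerns the static problem, and gives evidence about the constant $2$. Factors of $d$ are omitted.

**Proposition 5.2.** *Suppose a data structure with space $n^{1+o(1)}$ and query time $n^{o(1)}$ returns a value in $[\mu_1(q)/2,\ 2\mu_c(q)+1]$. Then, for every constant $C>c$, the decision version of $C$-approximate near neighbour search on $M$ points can be solved with query time $M^{o(1)}$ and space $M^{1+c^2/(C^2-c^2)+o(1)}$.*

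*Proof.* Let $E=c^2\ln(8M)/(C^2-c^2)$, and rescale so that the near radius is $\sqrt{2E}$. Store $\lceil7e^E\rceil\le8e^E$ copies of each point. If $q$ has a near neighbour, then $\mu_1(q)\ge7$ and the answer exceeds $3$. If every point is at distance at least $C\sqrt{2E}$, then $\mu_c(q)\le8Me^{E-EC^2/c^2}=1$ and the answer is at most $3$. ∎

For query time $M^{o(1)}$ and large $C$, Andoni et al. (2017) obtain space $M^{1+(2+o(1))/C^2}$ with data-dependent hashing, and $M^{1+(4+o(1))/C^2}$ with data-independent hashing. Slack below $\sqrt2$ would improve the first bound. Slack below $2$ by data-independent hashing would improve the second.

## 6 Conclusion

Gaussian densities and similarity graphs can be maintained in subpolynomial worst-case time in any dimension once the bandwidth has constant slack, and some constant slack is unavoidable. Three questions remain. Where in $[\sqrt2,2]$ does the threshold lie? Can $L_4$ be replaced by $L_2$ in Theorem 4.1? Can the guarantees be achieved against an adaptive adversary?

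## A Additional Background Knowledge

We use the Chernoff and Hoeffding bounds, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The latter says that the empirical distribution function of $T$ independent samples is uniformly within $\delta$ of the true one, except with probability $2e^{-2T\delta^2}$.

**Lemma A.1.** *Let $A\succ0$ have dimension at most $n$. Let $Y_j$ be independent random matrices with $0\preceq Y_j\preceq\eta A$ and $\sum_j\mathbb EY_j\preceq2A$. Then w.h.p. $\sum_jY_j=\sum_j\mathbb EY_j\pm\delta A$.*

*Proof.* Conjugating by $A^{-1/2}$, we may assume $A=I$. The centred summands have norm at most $\eta$, and their total variance is at most $\sum_j\mathbb EY_j^2\preceq2\eta I$. The matrix Bernstein inequality (Tropp, 2012) bounds the failure probability by
$$2n\exp\left(-\frac{\delta^2/2}{2\eta+\eta\delta/3}\right)\le2ne^{-\ell^2/5}.\qquad∎$$

*Proof of Lemma 2.1.* We have $\tilde r^2=2\rho^2\big(1-N^{-1}\sum_j\cos\langle\omega_j,x-y\rangle\big)$. Its mean is $\phi(r^2)$, where $\phi(t)=2\rho^2(1-e^{-t/2\rho^2})$. By Hoeffding's inequality, it deviates from this mean by more than $1$ with probability at most $2e^{-N/8\rho^4}\le 2e^{-\ell^2/8}$. The function $\phi$ is increasing, and $t-t^2/4\rho^2\le\phi(t)\le t$. Finally, $R^2/\rho^2=O(\ell^{3/4})$. ∎

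## B Omitted Detail from Section 3

### B.1 Proof of Lemma 3.2

A standard normal variable exceeds $s\ge1$ with probability $P_s\ge e^{-s^2/2}/6s$. So an entry of a home is undefined with probability at most $(1-P_s)^F\le e^{-\ell^2}$.

Condition on all entries of $h(x)$ being defined, and let $g_b$ be the filter selected by the $b$-th entry. The $g_b$ are independent, and each is a standard Gaussian conditioned on $\langle g_b,\psi(x)\rangle\ge s$. Write $\varphi_b$ for the value of $\varphi_{y,b}$ at this filter.

**Statement 1.** Let $\alpha=\langle\psi(x),\psi(y)\rangle$, so that $\tilde r^2=2\rho^2(1-\alpha)$. For a near pair, $\tilde r^2\le R+1\le2\rho^2$, and hence $\alpha\ge0$. It follows that
$$\langle g_b,\psi(y)\rangle\ge\alpha s+\sqrt{1-\alpha^2}\,\zeta_b,$$
where the $\zeta_b$ are independent standard normals. Using $1-\alpha^2\le2(1-\alpha)$ and Cauchy–Schwarz,
$$\sum_b\ln\varphi_b\ge-Bs^2(1-\alpha)-s\sqrt{2(1-\alpha)}\sum_b|\zeta_b|\ge-\frac{\tilde r^2}2-\tilde r\,\|\zeta\|.$$
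With probability at least $1-\delta/2$, we have $\|\zeta\|\le\sqrt B+\sqrt{2\ln(2/\delta)}$. Since $\tilde r^2\le\|x-y\|^2+1=O(\ell)$, this gives
$$\prod_b\varphi_b\ge k_1(x,y)\exp\Big(-O\big(\ell^{3/4}+\sqrt{\ell\ln(1/\varepsilon)}\big)\Big).$$

It remains to bound the normalisers $Z_b=\sum_i\varphi_{y,b}(i)$. Without any conditioning, $Z_b$ is a sum of $F$ independent variables in $[0,1]$, each with mean at most
$$\mathbb E\,e^{s(\langle g,\psi(y)\rangle-s)}=e^{-s^2/2}.$$
Thus $\mathbb EZ_b\le7s\ell^2$, and w.h.p. $Z_b\le14s\ell^2$ for all $b$. Then $\prod_bZ_b=e^{O(\sqrt\ell\ln\ell)}$. A union bound over these events and the existence of both homes proves the statement, for $C_0$ large enough.

**Statement 2.** The case $x=y$ is trivial. Otherwise, the event requires both homes to be defined. Then $Z_b\ge1$, so $p_y(h(x))\le\prod_b\varphi_b$. Also, $h(x)=h(y)$ implies $\prod_b\varphi_b=1$. The probability is therefore at most $2\prod_b\mathbb E\varphi_b$.

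Using $\min\{1,e^t\}\le e^{t/2}$ and $\mathbf 1[t\ge0]\le e^{t/2}$, we get for a standard Gaussian $g$
$$\mathbb E\varphi_b\le\frac{\mathbb E\,e^{\frac s2\langle g,\psi(x)+\psi(y)\rangle-s^2}}{P_s}=\frac{e^{-s^2/2}}{P_s}\,e^{-s^2\|\psi(x)-\psi(y)\|^2/8}.$$
By Lemma 2.1, the probability is at most
$$2(6s)^Be^{-\tilde r^2/8}\le e^{O(\ell^{3/4})}\,e^{-\min\{\|x-y\|^2,R\}/8}.$$
This gives both bounds, because $e^{-R/8}\le n^{-10}$. ∎

### B.2 Proof of Lemma 3.3

Condition on everything except the $U$'s and $W$'s. An update changes at most two buckets. Consider one whose size moves between $m$ and $m+1$. Apart from the updated point, it is home to at most $m$ points, so we may assume $m\ge1$.

The sample of such a point $x$ can change for two reasons.

- Some number $2^{j+U_x}$ lies in $[m,m+1)$. This has probability $\log_2(1+1/m)\le2/m$.
- Its position is one of the at most two positions whose contents change. This has probability at most $2/m$.

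These events are independent across points, and their expected number over both buckets is at most $8$. The Chernoff bound gives the first claim.

For each cell, we keep the points with that home in two search trees, ordered by $U_x$ and by position. The first reason corresponds to a circular interval of values of $U_x$, and the second to two positions. So the affected points can be listed in time proportional to their number, up to polylogarithmic factors.

Finally, a point lies in at most two buckets. By (3.1), the number of pointers to it is a sum of independent indicators with mean at most $2$, and the Chernoff bound applies again. ∎

### B.3 Proof of Theorem 3.1

**Accuracy.** By the DKW inequality, w.h.p. the threshold $\tau$ is such that, in a fresh table,
$$\mathbb P[\tilde m(q)>\tau]\le3\delta\qquad\text{and}\qquad\mathbb P[\tilde m(q)\ge\tau]\ge\delta.$$
Fix such a $\tau$. Lemma 3.2 gives $\mathbb E\,\tilde m(q)\le2(\Gamma\mu_2(q)+1)$. Markov's inequality and $\gamma\le\delta^2/\Gamma$ then yield
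$$\gamma\tau\le2\delta(\mu_2(q)+1).\tag{B.1}$$

Let $Y$ be one summand in (3.2). Let $\mathcal G_y$ be the event $p_y(h(q))\ge k_1(q,y)/\Gamma$, which depends only on the filters. By (3.1),
$$\mathbb EY=\sum_{y\in X}k_1(q,y)\,\mathbb E\left[\frac{\mathbf 1[\mathcal G_y,\ v(y)=h(q),\ \tilde m(q)\le2\tau+2]}{p_y(h(q))}\right].$$
Dropping the last condition shows that $\mathbb EY\le\mu_1(q)$.

For a lower bound, let $m_{-y}=|\mathcal B(q)\setminus\{y\}|$. Given the filters, $m_{-y}$ is independent of $v(y)$, and $m_{-y}\le\tau$ implies $\tilde m(q)\le2\tau+2$. So for $y$ near $q$ the expectation above is at least
$$\mathbb P[\mathcal G_y,\ m_{-y}\le\tau]\ge1-4\delta.$$
Far points contribute at most $n^{-39}\le\delta$ to $\mu_1(q)$. Hence $\mathbb EY\ge(1-4\delta)\mu_1(q)-\delta$.

Since $0\le Y\le2\Gamma(\tau+1)$, Hoeffding's inequality and (2.1) show that the average in (3.2) is w.h.p. within $\gamma(\tau+1)$ of $\mathbb EY$. Together with (B.1), this gives
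$$(1-4\delta)\mu_1(q)\le\hat\mu_q\le\mu_1(q)+2\gamma(\tau+1)+\delta\le\mu_1(q)+4\delta\mu_2(q)+7\delta.$$
The argument applies whether or not $q\in X$.

**Running time.** A query takes one sample from each of $2T$ tables. By Lemma 3.3, an update w.h.p. changes at most $2T\ell^2$ samples, and we recompute the corresponding estimates.

Stored query points are placed in the search trees, but not in the buckets. Without deletions of data points, $\tilde m(q)$ takes $O(\ell)$ values in each table. While it stays fixed, $\pi(q)$ changes at most once, when its position is first filled. So each stored query is recomputed $O(T\ell)$ times in total, which we charge to its insertion. ∎

## C Omitted Detail from Section 4

The history of $V_i$ depends only on $\psi$ and the pilot tables of lower levels. Given $\psi$, it is therefore independent of the randomness of all tables on $V_i$, and the results of Section 3 apply to them.

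### C.1 The Initialisation Step

*Proof of Lemma 4.4.* Condition on the pilot tables below level $j$. For $x\in V_j$, let $P_a$ be the probability that its sample in a table on $V_j$ has type $a$. Since $\beta T_0\ge\ell^2$, the Chernoff bound gives w.h.p., for all $x,j,a$:

- if type $a$ occurs at least $\beta T_0$ times, then $P_a\ge\beta/2$;
- otherwise, $P_a\le2\beta$.

Let $x$ have level $i$, so that it was not promoted from $V_i$. Given its bucket and $\tilde m(x)$, its pointer differs from $\bot$ with probability at least $1/2$. By Lemma 3.2, its bucket contains a point far from $x$ with probability at most $n^{-8}$. Therefore
$$\tfrac12\,\mathbb P[\tilde m(x)\ge\Gamma^{i+1}]\le2\beta(R+1)+n^{-8}\le3\delta.$$

If $i\ge1$, the type $a=a(x)$ has $P_a\ge\beta/2$ on $V_{i-1}$. A sample of this type has $\tilde m(x)\ge\tau_x$. Its pointer $y$ lies in $N_x$ and has $\|x-y\|^2>a-1$. By (3.1) and Lemma 3.2,
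$$\frac\beta2\le P_a\le|N_x|\cdot\frac{\Gamma e^{-(a-1)/8}}{\tau_x}.$$
The claim follows since $2e^{1/8}<3$. ∎

*Proof of Lemma 4.5.* Fix $f\in\mathbb R^X$, and let $\mathcal E(x)=\sum_zk_4(x,z)(f_x-f_z)^2$. Then $\sum_x\mathcal E(x)=2f^\top L_4f$.

Consider a nonzero term of (4.1), arising from a bucket of size $m$, and let $a=a(x)$. Its weight is at most $\gamma\tau_x/(Tm)$. We route this edge through $N_x$:
$$(f_x-f_y)^2\le\frac2{|N_x|}\sum_{z\in N_x}\big[(f_x-f_z)^2+(f_y-f_z)^2\big].$$
Every $z\in N_x$ is within $2\sqrt a$ of both $x$ and $y$. So $k_4(x,z)$ and $k_4(y,z)$ are at least $e^{-a/8}$. Lemma 4.4 gives $\tau_x/|N_x|\le3\Gamma e^{-a/8}/\beta$. The term therefore contributes at most
$$\frac{6\gamma\Gamma}{\beta Tm}\big(\mathcal E(x)+\mathcal E(y)\big)$$
to $f^\top L_bf$.

Both $x$ and $y$ belong to the bucket. Summing over its ordered pairs gives at most $12\gamma\Gamma/(\beta T)$ times the sum of $\mathcal E$ over the bucket. Each point is in at most two buckets per table, and there are at most $\Lambda T$ padding tables. Hence
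$$f^\top L_bf\le\frac{48\Lambda\gamma\Gamma}\beta f^\top L_4f=\delta f^\top L_4f.$$

We turn to (4.2). For level $0$ it follows from $\delta\ge\gamma\beta/8$. Otherwise, $\sum_yb(x,y)$ is $\gamma\tau_x$ times an average of $T$ independent variables in $[0,1]$. By Lemma 4.4, each has mean at least $\beta/2$. So w.h.p. $\sum_yb(x,y)\ge\gamma\beta\tau_x/4$. As $b(x,y)\le\gamma\le\delta$,
$$f^\top(L_b+\delta I)f\ge\sum_yb(x,y)\big[(f_x-f_y)^2+f_y^2\big]\ge\frac{f_x^2}2\sum_yb(x,y)\ge\frac{\gamma\beta\tau_x}8f_x^2.\qquad∎$$

*Proof of Lemma 4.6.* Condition on all randomness of the padding tables except the $W$'s, and assume (4.2). This fixes $A$. We repeatedly use $L_{xy}\preceq2(e_xe_x^\top+e_ye_y^\top)$. In a term indexed by $j$ and $x$, all table quantities refer to the $j$-th main table at the level of $x$.

**Bucket sizes.** Let $\bar m_j(x)$ be the expectation of $m_j(x)$ given the filters. Given the filters, $m_j(x)$ is a sum of independent indicators. Since $\Gamma\tau_x\ge\ell^2$, the Chernoff bound gives w.h.p.:

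- if $\bar m_j(x)\le4\Gamma\tau_x$, then $m_j(x)\le8\Gamma\tau_x$;
- otherwise, $m_j(x)>\bar m_j(x)/2$.

Consequently, w.h.p.,
$$\bar m_j(x)\le4\Gamma\tau_x\ \Longrightarrow\ \tilde m_j(x)\le16\Gamma\tau_x\ \Longrightarrow\ \bar m_j(x)\le32\Gamma\tau_x.\tag{C.1}$$
The second case and Lemma 4.4 also give $\mathbb P[\bar m_j(x)>4\Gamma\tau_x]\le7\delta$.

**Step 1: the filters.** For $\kappa\in\{4,32\}$ and ordered pairs $x\ne y$ with $\theta(x,y)>0$, define
$$t_j^\kappa(x,y)=\frac{\theta(x,y)\,k_1(x,y)}T\,\mathbf 1\big[p_y(h(x))\ge k_1(x,y)/\Gamma,\ \ \bar m_j(x)\le\kappa\Gamma\tau_x\big].$$
Let $P_\kappa=\sum_{j,x,y}t_j^\kappa(x,y)L_{xy}$. Since $\theta(x,y)+\theta(y,x)=1$, we have $P_\kappa\preceq L_1$.

For a near pair, the indicator equals $1$ with probability at least $1-8\delta$, independently over $j$. So w.h.p. it equals $1$ for at least $(1-9\delta)T$ indices $j$. Far pairs contribute at most $2n^{-39}I\preceq\delta A$ to $L_1$. Hence $P_\kappa=L_1\pm10\delta A$.

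**Step 2: the visits.** Fix the filters. Summing over terms with $t_j^\kappa(x,y)>0$, let
$$Q_\kappa=\sum_{j,x,y}t_j^\kappa(x,y)\,\frac{\mathbf 1[v(y)=h(x)]}{p_y(h(x))}\,L_{xy}.$$
Its expectation is $P_\kappa\preceq A$.

Group the terms by the table and the point $y$. Each group depends on a single visit, so the groups are independent. For a table on $V_i$, a group is a star centred at $y$ with edge weights at most $\Gamma/T$. Its leaves share a home whose expected bucket size is at most $32\Gamma^{i+1}\le32\Gamma\tau_y$. All leaves lie in that bucket regardless of the visits, so there are at most $32\Gamma\tau_y$ of them.

By (4.2) and (2.1), the Laplacian of the star is at most
$$\frac{2\Gamma}T\big(32\Gamma\tau_y\,e_ye_y^\top+I\big)\preceq\frac{2\Gamma}T\left(\frac{256\Gamma}{\gamma\beta}+\frac1\delta\right)A\preceq\eta A.$$
Lemma A.1 gives $Q_\kappa=L_1\pm11\delta A$ w.h.p., for both values of $\kappa$.

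**Step 3: the pointers.** Fix everything except the $W$'s. By (3.1), the conditional expectation of $L_G$ is $Q+L_b$. Here $Q$ is defined like $Q_\kappa$, with the algorithm's condition $\tilde m_j(x)\le16\Gamma\tau_x$ in place of the condition on $\bar m_j(x)$. By (C.1), $Q_4\preceq Q\preceq Q_{32}$. Hence $Q=L_1\pm11\delta A$ and $Q+L_b\preceq2A$.

Each pointer independently contributes at most one edge $\{x,y\}$. By (4.2):

- a main edge has weight at most $16\Gamma^2\tau_x/T$ and $\tau_y\ge\tau_x$, so its Laplacian is at most $\frac{512\Gamma^2}{\gamma\beta T}A$;
- a padding edge has weight $\gamma\tau_x/T$ and $\tau_y\ge\tau_x/\Gamma$, so its Laplacian is at most $\frac{32\Gamma}{\beta T}A$.

Both are at most $\eta A$. Lemma A.1 gives $L_G=Q+L_b\pm\delta A$ w.h.p., which completes the proof. ∎

### C.2 The Dynamic Update Step

*Proof of Lemma 4.7.* Let $n_i$ be the number of insertions and deletions that the update causes in $V_i$, so $n_0=1$. A point enters or leaves $V_{i+1}$ only if it enters or leaves $V_i$, or one of its pilot samples changes. By Lemma 3.3, w.h.p. $n_{i+1}\le2T_0\ell^2n_i$. Since $\Lambda-1\le2\ell/\ln\Gamma$, every $n_i$ is at most
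$$\exp\left(\frac{2\ell}{\ln\Gamma}\cdot O\big(\ln\ell+\ln(1/\varepsilon)\big)\right)=\exp\Big(O\big(\ell^{1/4}\ln\ell+\sqrt{\ell\ln(1/\varepsilon)}\big)\Big)=\Gamma^{O(1)}.$$

Each such change is applied to $2T+T_0$ tables. By Lemma 3.3, the total number of changed samples is $\Gamma^{O(1)}$, and so is the number of pointers to points whose level changed. A point contributes at most $2T$ edges, and recomputing its promotions and edges takes time $d\,\Gamma^{O(1)}$. ∎

### C.3 Proof of Theorem 4.1

The graph has at most $2T|X|$ edges, and Lemma 4.7 bounds the update time. The randomness on which we condition consists of $\psi$ and the pilot tables, assumed to satisfy Lemmas 2.1 and 4.4.

**Statement 2.** Lemma 4.6 and $0\preceq L_b\preceq\delta L_4$ give
$$(1-12\delta)L_1-12\delta^2I\preceq L_G\preceq(1+12\delta)(L_1+\delta L_4)+12\delta^2I.$$

**The perturbation and statement 3.** For $x\ne y$, define
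$$w'(x,y)=k_1(x,y)+\mathbb E\,b(x,y)+\mathbb E\,b(y,x),\qquad w=\min\{w',k_2\}.$$
The function $b$ vanishes on far pairs. So (4.1) and Lemma 3.2 give $\mathbb E\,b(x,y)\le\gamma\Gamma k_2(x,y)$, and therefore $k_1\le w'\le k_1+\delta k_2$. It follows that $w$ is a $2$-perturbation and that $w\le w'\le(1+\delta)w$.

By (3.1), the main edges from $x$ to $y$ have total expected weight at most $\theta(x,y)k_1(x,y)$. Hence $\mathbb E\,w_G\le w'$, which proves statement 3.

**Statement 1.** For $x$ of positive level, Lemma 4.4 and $b(x,x)\le1$ give
$$\deg_{w'}(x)\ge\sum_y\mathbb E\,b(x,y)\ge\gamma\beta\tau_x/2.$$
The bound $\deg_{w'}(x)\ge\gamma\beta\tau_x/2$ is trivial at level $0$.

Consider the contribution to $L_b$ of one padding table on $V_i$. A point $z\in V_i$ sends total weight at most $\gamma\Gamma^{i+1}/T$. It receives at most this much in each of its two buckets, because a bucket of size $m$ is home to at most $m$ points, each sending it at most $\gamma\Gamma^{i+1}/(Tm)$. So the total weight at $z$ is at most
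$$\frac{3\gamma\Gamma\tau_z}T\le\frac{6\Gamma}{\beta T}\deg_{w'}(z).$$

The Laplacian of this contribution is thus at most $\frac{12\Gamma}{\beta T}D_{w'}\preceq\eta D_{w'}$. The tables are independent, and $\mathbb EL_b\preceq L_{w'}\preceq2D_{w'}$. Lemma A.1 gives w.h.p.
$$L_1+L_b=L_{w'}\pm\delta D_{w'}.$$
In particular $A\preceq3D_{w'}$, so Lemma 4.6 yields $L_G=L_{w'}\pm37\delta D_{w'}$. Finally, $0\preceq L_{w'}-L_w\preceq2\delta D_w$ and $D_{w'}\preceq(1+\delta)D_w$. Hence $L_G=L_w\pm40\delta D_w$. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 4.2.* The diagonal entries in statement 1 give $\deg_G(x)\in(1\pm\varepsilon)\deg_w(x)$. By the Courant–Fischer theorem,
$$\lambda_{k+1}(\mathcal L_G)\ge\frac{\lambda_{k+1}(\mathcal L_w)-\varepsilon}{1+\varepsilon}\ge\frac{\lambda_{k+1}(\mathcal L_w)}3.$$
The optimal partition of $w$ is fixed by the conditioning. By statement 3 and Markov's inequality, with probability at least $19/20$ we have $w_G(\partial S_i)\le30k\,w(\partial S_i)$ for all $i$. Together with the degree bounds, this gives $\Phi_G(S_i)\le60k\,\Phi_w(S_i)$. ∎

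*Proof of Corollary 4.3.* We follow the rounding argument of Lei and Rinaldo (2015). Let $Z$ have columns $\mathbf 1_{S_i}/\sqrt{|S_i|}$, and let $U$ hold the bottom $k$ orthonormal eigenvectors of $L_G$.

Statement 2 gives $\lambda_{k+1}(L_G)\ge\lambda/4$. By statement 3 and Markov's inequality, $\operatorname{tr}(Z^\top L_GZ)\le20\lambda\xi$ with probability at least $19/20$. Hence $\|(I-UU^\top)Z\|_F^2\le80\xi$.

Let $\sigma_i\le1$ be the singular values of $Z^\top U$. For a suitable orthogonal matrix $O$,
$$\|U-ZO\|_F^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)\le160\xi.$$
Let $\hat U$ be obtained from $U$ by replacing each row with its $k$-means centre. Since $ZO$ has $k$ distinct rows, $\|\hat U-U\|_F^2\le160\alpha\xi$, and so $\|\hat U-ZO\|_F^2\le640\alpha\xi$.

Call $x\in S_i$ *bad* if its rows in $\hat U$ and $ZO$ are at distance at least $1/(2\sqrt{|S_i|})$. The bad fractions sum to at most $2560\alpha\xi<1$, so every $S_i$ contains a good point.

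The rows of $ZO$ for $S_i$ and $S_j$ are at distance $\sqrt{1/|S_i|+1/|S_j|}$. Good points of different clusters therefore have different centres. As there are only $k$ centres, all good points of one cluster share a centre, and only bad points are misclassified. ∎
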